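# An Elementary Convergence Proof for Convexity Preserving Nonconvex Regularization under Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yata, Kume and Yamada described the minimizers of a nonconvexly regularized convex model through the fixed points of an explicit averaged nonexpansive operator. We give a short, self-contained proof of their theorem, with the same hypotheses, step sizes and averagedness constant. The cost function is squeezed between two convex functions that share one optimality condition, and this identifies the fixed points. Averagedness and convergence then follow from one inequality read off the update rule. The proof needs no conjugate functions, no qualification condition beyond the assumed one, and no theory of maximally monotone operators. We also prove their existence theorem without recession analysis.

**Index Terms.** Generalized Moreau enhancement, proximal splitting, averaged nonexpansive operator, existence of a minimizer.

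## I. Introduction

A signal $x^\star$ observed through
$$y=Ax^\star+\varepsilon$$
is commonly estimated by minimizing a data fidelity term plus a penalty that favors sparsity of a transform $\mathfrak Lx^\star$. For noise $\varepsilon$ that need not be Gaussian, Yata, Kume and Yamada [1] proposed the following model.

**Problem 1** (Model of [1]). The data, on finite-dimensional real Hilbert spaces, are:

- linear operators $A:\mathcal X\to\mathcal Y$, $\mathfrak L:\mathcal X\to\mathcal Z$, $B:\mathcal Z\to\widetilde{\mathcal Z}$, $\mathfrak C:\mathcal X\to\mathfrak Z$, and a weight $\mu>0$;
- a continuously differentiable convex $f:\mathcal Y\to\mathbb R$ and a coercive $\Psi\in\Gamma_0(\mathcal Z)$;
- a closed convex $\mathbf C\subset\mathfrak Z$ such that $\mathfrak Cx\in\mathbf C$ and $\Psi(\mathfrak Lx)<\infty$ for some $x$.

The task is to
$$\underset{\mathfrak Cx\in\mathbf C}{\text{minimize}}\quad J(x):=f(Ax)+\mu\Psi_B(\mathfrak Lx),\tag{1}$$
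where $\Psi_B(u):=\Psi(u)-\min_{v}\left[\Psi(v)+\frac12\|B(u-v)\|^2\right]$ is the generalized Moreau enhancement of $\Psi$. (In [1], the proximity operators of $\Psi$ and the projection onto $\mathbf C$ are also assumed computable. This matters only for implementation.)

The main result of [1], restated as Theorem 2 below, is that an explicit iteration without inner loops converges to a global minimizer of (1). We simplify its proof by answering two questions.

- **(Q1)** Can the minimizers be characterized without computing the subdifferential of $J$?
- **(Q2)** Can averagedness, with the stated constant, be obtained without factoring the operator into forward and backward steps?

Section II proves the two calculus lemmas that we need. Section III-A answers (Q1) and also reproves the existence theorem of [1]. Section III-B answers (Q2) and completes the proof of the main theorem.

### Related works

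The paper [1] states its theorems without proofs, and [2] is its extended version. The established method comes from the quadratic case [3], [4] and has two stages.

The first stage rewrites $J$ with the conjugate $(\Psi+\frac12\|B\cdot\|^2)^*$ and applies subdifferential calculus. The chain rule used there requires a qualification condition, which must be proved separately (see also [5]). The second stage factors the operator into a resolvent and a forward step, shows that each is averaged, and applies a composition rule. Schur complements control the metric (see, e.g., [6, Appendix E]).

The extended version [2] likewise sets up the conjugate decomposition, cocoercivity and maximal monotonicity. It derives existence from recession functions and a theorem of Auslender [7]. Our comparison with [2] rests on its Sections 2 and 3.1; its appendices were not consulted.

Several ingredients of our proof are known. The lower bound in Proposition 1 underlies Selesnick's convexity argument [8]. The upper bound is the usual majorant of difference-of-convex programming, an approach applied to these models in [9]. Such two-sided bounds go back to the differentiability of the Moreau envelope [10].

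The iteration is of Condat–Vũ type [11], [12], with a metric of the kind used by He and Yuan [13]. Our pairing argument is a two-point form of the estimate of Lorenz and Pock [14, proof of Theorem 1]. Lemma 2 is the three-point inequality in [15, Lemma B.1], proved here without cocoercivity. A direct derivation of an averagedness constant of the same form appears in [16, Proposition 3.1]. Our contribution is the short route from these elementary ideas to the full theorems of [1].

## II. Preliminaries

### A. Notation

We write $\Gamma_0(\mathcal K)$ for the proper lower semicontinuous convex functions on a Euclidean space $\mathcal K$. A function $g$ is *coercive* if $g(u)\to\infty$ as $\|u\|\to\infty$. Its subdifferential is
$$\partial g(u):=\{a\mid g(u')\ge g(u)+\langle a,u'-u\rangle\text{ for all }u'\}.$$
Adding two such inequalities gives
$$a\in\partial g(u),\ a'\in\partial g(u')\implies\langle a-a',u-u'\rangle\ge0.\tag{2}$$

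For $g\in\Gamma_0(\mathcal K)$ and $\gamma>0$, $\operatorname{Prox}_{\gamma g}(u)$ is the minimizer of $g+\frac1{2\gamma}\|\cdot-u\|^2$. The indicator $\iota_{\mathbf C}$ is $0$ on $\mathbf C$ and $\infty$ elsewhere, and $\operatorname{Prox}_{\iota_{\mathbf C}}$ is the projection $P_{\mathbf C}$.

An operator $T$ is *$\alpha$-averaged*, with $\alpha\in(0,1)$, if $T=(1-\alpha)\mathrm{Id}+\alpha\widehat T$ for a nonexpansive (that is, 1-Lipschitz) $\widehat T$. Its fixed point set is $\operatorname{Fix}T$.

For Problem 1, let $\mathcal S$ be the set of minimizers of (1), and put
$$M:=B^*B,\qquad \mathfrak d:=f\circ A-\tfrac\mu2\|B\mathfrak L\cdot\|^2,\qquad G:=\mu\Psi\circ\mathfrak L+\iota_{\mathbf C}\circ\mathfrak C\in\Gamma_0(\mathcal X).$$

### B. Selected tools in calculus

We use Weierstrass' theorem: a proper lower semicontinuous function with bounded sublevel sets attains its minimum. The other tools needed for the main theorem are proved here.

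**Lemma 1** (First-order condition). *Let $\varphi:\mathcal K\to\mathbb R$ be convex and differentiable, and let $g\in\Gamma_0(\mathcal K)$. Then $u$ minimizes $\varphi+g$ if and only if $-\nabla\varphi(u)\in\partial g(u)$. In particular,*
$$p=\operatorname{Prox}_{\gamma g}(u)\iff (u-p)/\gamma\in\partial g(p).\tag{3}$$

*Proof.* If $u$ is a minimizer, convexity of $g$ gives, for all $u'$ and $t\in(0,1)$,
$$0\le\varphi(u+t(u'-u))-\varphi(u)+t\,(g(u')-g(u)).$$
Divide by $t$ and let $t\downarrow0$. For the converse, add the tangent inequality of $\varphi$ at $u$ to the subgradient inequality of $g$. ∎

**Lemma 2** (Three-point inequality). *If $\varphi:\mathcal K\to\mathbb R$ is convex with $\ell$-Lipschitz gradient, then for all $u,u',r\in\mathcal K$,*
$$\langle\nabla\varphi(u)-\nabla\varphi(u'),\,u-u'-r\rangle\ge-\tfrac\ell4\|r\|^2.$$

*Proof.* Convexity, and integration of the gradient along a segment, give
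$$0\le\varphi(m)-\varphi(u)-\langle\nabla\varphi(u),m-u\rangle\le\tfrac\ell2\|m-u\|^2\quad\text{for all }m,u.$$
With $m:=u-r/2$ and $m':=u'+r/2$, these bounds at $u$ and at $u'$ yield
$$\begin{aligned}\varphi(m)-\varphi(m')&\le\langle\nabla\varphi(u),m-m'\rangle+\tfrac\ell8\|r\|^2,\\ \varphi(m')-\varphi(m)&\le\langle\nabla\varphi(u'),m'-m\rangle+\tfrac\ell8\|r\|^2.\end{aligned}$$
Add the two lines. ∎

## III. Minimizers of Problem 1 and convergence of the algorithm

### A. Two convex bounds and existence of a minimizer

Set
$$\Phi(x,v):=\Psi(v)+\tfrac12\|B(\mathfrak Lx-v)\|^2,\qquad V(x):=\operatorname*{argmin}_v\Phi(x,v).$$
The set $V(x)$ is nonempty because $\Psi$ is coercive. By Lemma 1,
$$v\in V(x)\iff M(\mathfrak Lx-v)\in\partial\Psi(v).\tag{4}$$

For $v$ with $\Psi(v)<\infty$, freeze the inner variable of $J$ at $v$:
$$\varphi_v:=f\circ A-\mu\Phi(\cdot,v),\qquad J_v:=\varphi_v+\mu\Psi\circ\mathfrak L.$$
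Expanding the square gives $\varphi_v=\mathfrak d+\mu\langle\mathfrak L^*Mv,\cdot\rangle+\text{const}$. Since $J=\max_vJ_v$, the function $J$ is lower semicontinuous, and it is convex whenever $\mathfrak d$ is. Convexity of $\mathfrak d$ is the *overall convexity condition* of [1].

**Proposition 1** (Optimality by squeezing). *Let $\mathfrak d$ be convex, $x\in\mathcal X$ and $v\in V(x)$. Then*
$$J_v\le J\le J_v+\omega,\qquad\text{where }\ \omega:=\tfrac\mu2\|B\mathfrak L(\cdot-x)\|^2,\tag{5}$$
*and*
$$x\in\mathcal S\iff-\nabla\mathfrak d(x)-\mu\mathfrak L^*Mv\in\partial G(x).\tag{6}$$

*Proof.* Put $p:=B(\mathfrak Lx-v)$, so that $B^*p\in\partial\Psi(v)$ by (4). Add this subgradient inequality to the tangent inequality of $\frac12\|\cdot\|^2$ at $p$. For all $x',v'$ we obtain
$$\Phi(x',v')\ge\Phi(x,v)+\langle p,B\mathfrak L(x'-x)\rangle=\Phi(x',v)-\tfrac12\|B\mathfrak L(x'-x)\|^2.$$
Minimizing over $v'$ gives the upper bound in (5). The lower bound is immediate.

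By (5), the three functions
$$\varphi_v+G\ \le\ J+\iota_{\mathbf C}\circ\mathfrak C\ \le\ (\varphi_v+\omega)+G$$
agree at $x$. Hence, if $x$ minimizes one of them, it minimizes those to its right. Since $\nabla\omega(x)=0$, Lemma 1 gives the same criterion for $x$ to minimize the first and the third, namely $-\nabla\varphi_v(x)\in\partial G(x)$. This is therefore also the criterion for the second, which proves (6). ∎

The lower bounds $J_v$ also yield the existence theorem of [1]. The proof of Theorem 2 does not depend on it.

**Theorem 1** (Existence; [1, Theorem 1]). *Let $\mathfrak d$ be convex and $Q:=\mathfrak C^{-1}(\mathbf C)$. Then $\mathcal S\ne\emptyset$ in each of these cases:*

*(i) $f$ is coercive and $Q=S+K$, with $S$ compact and $K$ a polyhedral cone;*

*(ii) $Q$ is bounded;*

*(iii) $f$ is coercive and $\operatorname{null}A\cap\operatorname{null}\mathfrak L=\{0\}$.*

*Proof.* Case (ii) is Weierstrass' theorem. Now let $f$ be coercive. For $x\in\operatorname{null}A$,
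$$\mathfrak d(0)\le\tfrac12(\mathfrak d(x)+\mathfrak d(-x))=\mathfrak d(0)-\tfrac\mu2\|B\mathfrak Lx\|^2,$$
so $B\mathfrak Lx=0$. Thus $B\mathfrak L=RA$ for some linear $R$.

Consider a sublevel set of $J$. Since $\Psi_B\ge0$, we have $f\circ A\le J$. Hence $Ax$ is bounded on this set, and so are $f(Ax)$ and $B\mathfrak Lx$. For one fixed $v$ with $\Psi(v)<\infty$, the inequality $J_v\le J$ now bounds $\Psi(\mathfrak Lx)$ from above. Hence $\mathfrak Lx$ is bounded too.

Let $\pi$ be the orthogonal projection onto $E:=(\operatorname{null}A\cap\operatorname{null}\mathfrak L)^\perp$. The map $x\mapsto(Ax,\mathfrak Lx)$ is injective on $E$, so $J$ has bounded sublevel sets in $E$.

The set $\pi(Q)$ is closed. In case (iii) it equals $Q$. In case (i) it is the sum of the compact set $\pi(S)$ and the set $\pi(K)$, which is closed because linear images of polyhedral sets are polyhedral [17, Theorem 19.3]. Since $J\circ\pi=J$, Weierstrass' theorem gives a minimizer $\pi x$ of $J$ on $\pi(Q)$, with $x\in Q$, and this $x$ lies in $\mathcal S$. ∎

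### B. Proximal splitting algorithm and its convergence

**Assumption 1** (as in [1]).

(i) $\nabla\mathfrak d$ is $\beta$-Lipschitz for some $\beta>0$.

(ii) $\mathfrak d$ is convex.

(iii) $\mathcal S\neq\emptyset$.

(iv) $\partial G(x)=\mu\mathfrak L^*\partial\Psi(\mathfrak Lx)+\mathfrak C^*\partial\iota_{\mathbf C}(\mathfrak Cx)$ for every $x$.

**Theorem 2** (Fixed points, averagedness and convergence; [1, Theorem 2]). *Suppose Assumption 1 holds. For $\sigma,\tau>0$, define $T:(x,v,w,z)\mapsto(\xi,\zeta,\eta,\varsigma)$ on $\mathcal H:=\mathcal X\times\mathcal Z\times\mathcal Z\times\mathfrak Z$ by*
$$\begin{aligned}
\xi&:=x-\tfrac1\sigma\left[\nabla\mathfrak d(x)+\mu(\mathfrak L^*Mv+\mathfrak L^*w+\mathfrak C^*z)\right],\\
\zeta&:=\operatorname{Prox}_{\frac\mu\tau\Psi}\left[v+\tfrac\mu\tau M(2\mathfrak L\xi-\mathfrak Lx-v)\right],\\
\eta&:=(\mathrm{Id}-\operatorname{Prox}_\Psi)(2\mathfrak L\xi-\mathfrak Lx+w),\\
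\varsigma&:=(\mathrm{Id}-P_{\mathbf C})(2\mathfrak C\xi-\mathfrak Cx+z).
\end{aligned}$$

*(a) $\mathcal S=\Xi(\operatorname{Fix}T)$, where $\Xi(x,v,w,z):=x$.*

*(b) Put*
$$\rho:=\frac1{\max\{\beta,\mu\|B\|_{\rm op}^2\}},\qquad\kappa:=\sigma-\mu\|\mathfrak L^*\mathfrak L+\mathfrak C^*\mathfrak C\|_{\rm op},\qquad\delta:=\mu\|M\mathfrak L\|_{\rm op},$$
*and suppose that*
$$\tau>\frac1{2\rho},\qquad\kappa>\frac{2\rho\delta^2+\tau}{2\rho\tau-1}.\tag{7}$$
*Then*
$$\mathfrak P:=\begin{bmatrix}\sigma\mathrm{Id}&-\mu\mathfrak L^*M&-\mu\mathfrak L^*&-\mu\mathfrak C^*\\-\mu M\mathfrak L&\tau\mathrm{Id}&0&0\\-\mu\mathfrak L&0&\mu\mathrm{Id}&0\\-\mu\mathfrak C&0&0&\mu\mathrm{Id}\end{bmatrix}\succ0,\qquad\theta:=\frac{\kappa+\tau}{\rho(\kappa\tau-\delta^2)}\in(0,2),$$
*and $T$ is $\frac2{4-\theta}$-averaged for the inner product $\langle\cdot,\cdot\rangle_{\mathfrak P}:=\langle\cdot,\mathfrak P\,\cdot\rangle$.*

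*(c) Under (7), for every $h_0\in\mathcal H$, the iterates $h_{k+1}:=Th_k$ converge to a fixed point of $T$, and $\Xi(h_k)$ converges to a point of $\mathcal S$.*

*Proof.* Write $h=(x,v,w,z)$ and
$$\begin{aligned}
a_1&:=\tfrac\tau\mu(v-\zeta)+M(2\mathfrak L\xi-\mathfrak Lx-v),\\
a_2&:=2\mathfrak L\xi-\mathfrak Lx+w-\eta,\\
a_3&:=2\mathfrak C\xi-\mathfrak Cx+z-\varsigma.
\end{aligned}$$
By (3), the last three update formulas are equivalent to
$$a_1\in\partial\Psi(\zeta),\qquad\eta\in\partial\Psi(a_2),\qquad\varsigma\in\partial\iota_{\mathbf C}(a_3).\tag{8}$$

**(a)** By (8) and (4), $Th=h$ holds exactly when $v\in V(x)$ and
$$w\in\partial\Psi(\mathfrak Lx),\qquad z\in\partial\iota_{\mathbf C}(\mathfrak Cx),\qquad-\nabla\mathfrak d(x)-\mu\mathfrak L^*Mv=\mu\mathfrak L^*w+\mu\mathfrak C^*z.$$
Fix $x$ and $v\in V(x)$. By Assumption 1(iv) and the identity $\mu\,\partial\iota_{\mathbf C}=\partial\iota_{\mathbf C}$, such $w,z$ exist exactly when the right side of (6) holds, that is, when $x\in\mathcal S$. Since $V(x)$ is never empty, (a) follows.

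**(b)** Condition (7) gives $0<\kappa+\tau<2\rho(\kappa\tau-\delta^2)$, so $\theta\in(0,2)$. The symmetric matrix $\begin{bmatrix}\kappa&-\delta\\-\delta&\tau\end{bmatrix}$ thus has positive trace and determinant. Its smaller eigenvalue is therefore at least $\det/\operatorname{tr}=1/(\rho\theta)$. Completing the squares in $w$ and $z$, we get
$$\begin{aligned}
\langle h,\mathfrak Ph\rangle&\ge\kappa\|x\|^2-2\delta\|x\|\|v\|+\tau\|v\|^2+\mu\|w-\mathfrak Lx\|^2+\mu\|z-\mathfrak Cx\|^2\\
&\ge\tfrac1{\rho\theta}\left(\|x\|^2+\|v\|^2\right)+\mu\|w-\mathfrak Lx\|^2+\mu\|z-\mathfrak Cx\|^2.
\end{aligned}\tag{9}$$
In particular, $\mathfrak P\succ0$.

The definitions of $\xi,a_1,a_2,a_3$ give, row by row,
$$\mathfrak P(h-Th)=\begin{bmatrix}\nabla\mathfrak d(x)\\\mu Mv\\0\\0\end{bmatrix}+\mu\begin{bmatrix}0\\a_1\\a_2\\a_3\end{bmatrix}+\mu\begin{bmatrix}\mathfrak L^*M\zeta+\mathfrak L^*\eta+\mathfrak C^*\varsigma\\-M\mathfrak L\xi\\-\mathfrak L\xi\\-\mathfrak C\xi\end{bmatrix}.\tag{10}$$
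For $h,h'\in\mathcal H$, put
$$q:=Th-Th',\qquad r=(r_x,r_v,r_w,r_z):=h-h'-q.$$
Subtract (10) at $h'$ from (10) at $h$, and take the inner product with $q$. The left side becomes $\langle q,r\rangle_{\mathfrak P}$. On the right:

- The third vector is a skew-adjoint linear function of $Th$, so it contributes $0$.
- The second vector contributes a nonnegative amount, by (8) and (2).
- The first vector is the gradient of the convex function $(x,v)\mapsto\mathfrak d(x)+\frac\mu2\|Bv\|^2$, padded with zeros. This gradient is $\frac1\rho$-Lipschitz, so Lemma 2 on $\mathcal X\times\mathcal Z$ bounds the contribution below by $-\frac1{4\rho}(\|r_x\|^2+\|r_v\|^2)$.

Applying (9) to $r$, we conclude that
$$\langle q,r\rangle_{\mathfrak P}\ge-\tfrac\theta4\|r\|_{\mathfrak P}^2.\tag{11}$$

Let $\lambda:=1-\theta/2>0$ and $\widehat T:=T-\lambda(\mathrm{Id}-T)$. Then $h-h'=q+r$ and $\widehat Th-\widehat Th'=q-\lambda r$. By (11),
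$$\|q+r\|_{\mathfrak P}^2-\|q-\lambda r\|_{\mathfrak P}^2=2(1+\lambda)\left(\langle q,r\rangle_{\mathfrak P}+\tfrac\theta4\|r\|_{\mathfrak P}^2\right)\ge0.$$
So $\widehat T$ is nonexpansive, and $T=(1-\alpha)\mathrm{Id}+\alpha\widehat T$ with $\alpha=\frac1{1+\lambda}=\frac2{4-\theta}$.

**(c)** We finish with the classical Fejér argument. By (a) and Assumption 1(iii), $T$ has a fixed point. For any fixed point $h'$, inequality (11) with $h=h_k$ gives
$$\|h_k-h'\|_{\mathfrak P}^2\ge\|h_{k+1}-h'\|_{\mathfrak P}^2+\lambda\|h_k-Th_k\|_{\mathfrak P}^2.$$
Hence $(h_k)$ is bounded and $h_k-Th_k\to0$. Let $\bar h$ be a cluster point. It is a fixed point, since $T$ is continuous. Taking $h'=\bar h$ shows that $\|h_k-\bar h\|_{\mathfrak P}$ is nonincreasing, so $h_k\to\bar h$. By (a), $\Xi(h_k)\to\Xi(\bar h)\in\mathcal S$. ∎

**Remark 1** (Comparison with existing proofs). Proposition 1 replaces the conjugate decomposition of $J$, the qualification argument, and the subdifferential rules applied to the conjugate. It does not need $\Psi$ to be finite or even. The pairing of (10) with $q$ replaces maximal monotonicity, the separate analysis of the forward step, and the composition rule. The operator $\mathfrak P$ is never inverted, so the scalar estimate (9) is all we need to know about it.

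**Remark 2** (Meaning of the step size condition). Condition (7) requires $\det/\operatorname{tr}>1/(2\rho)$ for the $2\times2$ matrix above. Using its smaller eigenvalue $\nu$ instead, the same proof gives (b) and (c) with $1/(\rho\nu)$ in place of $\theta$, under the weaker condition
$$\tau>\tfrac1{2\rho},\qquad\left(\kappa-\tfrac1{2\rho}\right)\left(\tau-\tfrac1{2\rho}\right)>\delta^2.$$
This has the form of the condition in [14, Theorem 5].

## IV. Conclusion

We proved both theorems of [1] under their original hypotheses. The two-sided bound (5) identifies the minimizers, and its lower half gives their existence. The single inequality (11) gives both the averagedness constant and the convergence of the iteration.
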